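# Distributionally robust commitment: existence under every tie-breaking rule, and the cost of finding it

Claude

*Autonomous unpublished manuscript*

## Abstract

Ananthanarayanan and Kroer proved that a leader who knows the follower's utility only through an ambiguity set of distributions has an optimal commitment. Their theorem assumes that ties are broken in the leader's favor, and its proof is not constructive. We strengthen it in both respects.

First, we prove that one commitment is optimal under all tie-breaking rules simultaneously. This holds for Wasserstein balls, strictly feasible moment sets, and arbitrarily small enlargements of any ambiguity set. We characterize the convex sets of follower utilities for which it is true.

Second, for every ambiguity set, we construct an $\varepsilon$-equilibrium of an $n\times m$ game with $n^{O(\log(m/\varepsilon)/\varepsilon^2)}$ calls to a worst-case oracle. For Wasserstein and moment sets of fixed relative size, this gives quasi-polynomial approximation schemes with exact best responses. We prove matching lower bounds, unconditionally for the number of oracle calls and under Gap-ETH for the running time on Wasserstein balls.

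## 1 Introduction

In a Stackelberg game, the leader announces a mixed strategy and the follower chooses a best response. With known utilities, an optimal commitment can be found by linear programming. The problem becomes NP-hard when the follower's utility is drawn from a known distribution [2]. Robust models dispense with the distribution and guard against the worst utility in a given set [3].

Ananthanarayanan and Kroer [1] introduced a model that contains both approaches: an adversary chooses the distribution of the follower's utility from an *ambiguity set*. Their main theorem says that a distributionally robust strong Stackelberg equilibrium (DRSSE) always exists. They also give an enumeration of $m^k$ programs for $k$ possible utilities and $m$ follower actions, and an incremental mixed-integer method for Wasserstein balls, without a bound on its iterations. They leave moment ambiguity sets for future work.

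The word "strong" means that an indifferent follower does what is best for the leader. A leader who wants a worst-case guarantee has little reason to assume this, but without it an optimal commitment may not exist. Earlier remedies concern other models:

- For a generic known follower, the strong value can be approached under any tie-breaking rule, although it need not be attained [4].
- Gan, Han, Wu and Xu [5] prove existence, and give a quasi-polynomial approximation scheme, for a known follower who may play any action with regret strictly below a threshold.
- Sinha [6] gives conditions under which a risk-sensitive follower has no ties.
- In Bayesian persuasion, Gradwohl, Hu and Smorodinsky [7] show that robustness to tie-breaking is equivalent to robustness to infinitesimal uncertainty about preferences.

We show that ambiguity itself removes the need for the assumption. The closest idea we know is an observation of Gao and Kleywegt [8]: over a Wasserstein ball, a set and its interior have the same worst-case probability.

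On the computational side, quasi-polynomial schemes for games usually enumerate strategies of small support [5, 9, 10, 11, 12]. That approach fails for general ambiguity sets. We use instead the principle that a hidden distribution is well described by a few corrective updates, as in Aaronson [13] and the multiplicative weights mechanism of Hardt and Rothblum [14].

### 1.1 Our contributions

We introduce *thick* ambiguity sets, which include Wasserstein balls, strictly feasible moment sets, and arbitrary unions of these. For a thick set, the leader's utility does not depend on the tie-breaking rule, so an equilibrium exists for every rule (Theorem 1). The theorem needs a nondegeneracy condition on the convex set of possible utilities. The set of all payoff matrices satisfies it, and the condition is necessary (Theorem 2).

We then prove a quantitative form of the theorem of [1], with no additional hypotheses (Theorem 3). An approximate equilibrium can be built from $O(\log n/\varepsilon^2)$ payoff columns and found with quasi-polynomially many oracle calls. Letting $\varepsilon\to0$ recovers the original theorem. For uniformly thick sets, the same algorithm works with exact best responses and every tie-breaking rule. On Wasserstein balls, its running time is polynomial in the number of nominal utilities.

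Finally, we show that the exponent is optimal up to a constant factor when $m\ge1/\varepsilon$. The lower bounds are tight in the numbers of actions, the accuracy and the radius together (Theorems 4 and 5).

## 2 Distributionally Robust Stackelberg Games with Arbitrary Tie-Breaking

The leader has $n\ge2$ actions and mixed strategies $x\in\Delta^l$. The follower has $m\ge2$ actions. The leader's utility is $u_l\in[0,1]^{n\times m}$. The follower's utility, or *type*, is a matrix $u$ in a nonempty compact set $E^f\subseteq[0,1]^{n\times m}$. Write $u(x,a)=\sum_i x_iu(i,a)$, and let $BR(x,u)$ be the set of pure best responses. An ambiguity set $\mathcal D$ is a nonempty set of Borel probability measures on $E^f$.

A *tie-breaking rule* $\tau$ assigns to each $(x,u)$ a distribution on $BR(x,u)$, and is Borel in $u$. The leader maximizes
$$g^\tau(x)=\inf_{\mu\in\mathcal D}\mathbb E_{u\sim\mu}\,u_l(x,\tau(x,u)).$$
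A maximizer together with $\tau$ is an equilibrium. The strong and weak rules give the leader
$$h^+(x,u)=\max_{a\in BR(x,u)}u_l(x,a),\qquad h^-(x,u)=\min_{a\in BR(x,u)}u_l(x,a).$$
The corresponding objectives satisfy $g^-\le g^\tau\le g^+$. Put $\mathrm{OPT}=\sup_xg^+(x)$. Theorem 1 of [1] states that this supremum is attained for every $\mathcal D$.

The same is false for $g^-$, even with one type. Let the leader choose $p\in[0,1]$, and let two responses give (leader, follower) payoffs $(p,\frac12)$ and $(0,p)$. Then $g^-$ approaches $\frac12$ and never attains it. Some hypothesis on $\mathcal D$ is therefore needed.

Fix a norm on matrices. A *$d$-shift* is a Borel map $\pi:E^f\to E^f$ with $\|\pi(u)-u\|\le d$ for all $u$. We write $\pi_\#\mu$ for the image of $\mu$.

**Definition 1 (thickness).** $\mathcal D$ is *thick* if, for every $\mu\in\mathcal D$ and $\delta>0$, there is $d>0$ with the following property: for every $d$-shift $\pi$, some member of $\mathcal D$ is within total variation distance $\delta$ of $\pi_\#\mu$. For $\theta>0$, it is *$\theta$-thick* if $d=\theta\delta$ always works.

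For $1\le t<\infty$, the Wasserstein distance $W_t(\mu,\nu)$ is the minimum of $(\mathbb E\|u-u'\|^t)^{1/t}$ over couplings of $\mu$ and $\nu$.

**Proposition 1.** *Let $\theta>0$.*

1. *Every ball $\{\mu:W_t(\mu,\nu)\le\theta\}$ is $(\theta/t)$-thick.*
2. *Let $\mathcal F$ be a family of 1-Lipschitz functions, and suppose some $\nu$ has $\mathbb E_\nu f\le-\theta$ for all $f\in\mathcal F$. Then $\{\mu:\mathbb E_\mu f\le0\ \forall f\in\mathcal F\}$ is $\theta$-thick.*
3. *Any union of thick sets is thick, and any union of $\theta$-thick sets is $\theta$-thick.*

*Proof.* We may assume $\delta<1$. Take $\mu'=(1-\delta)\pi_\#\mu+\delta\nu$. In the first case, mixing couplings gives
$$W_t(\mu',\nu)^t\le(1-\delta)(\theta+\theta\delta/t)^t\le(1-\delta)e^\delta\theta^t\le\theta^t.$$
In the second, $\mathbb E_{\mu'}f\le(1-\delta)\theta\delta-\delta\theta\le0$. The third statement follows from the definition. ∎

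In particular, every ambiguity set has a thick *$\theta$-enlargement*: the union of the $W_t$-balls of radius $\theta$ around its members.

Our second condition excludes ties that no type can break. Define
$$\kappa_a(x)=\max_{w\in E^f}\ \min_{a'\ne a}\ [w(x,a)-w(x,a')].$$
Action $a$ is a best response to $x$ for some type exactly when $\kappa_a(x)\ge0$. It is the unique best response for some type exactly when $\kappa_a(x)>0$.

**Definition 2 (nondegeneracy).** $E^f$ is *nondegenerate* if $\kappa_a(x)\ne0$ for all $a$ and $x$.

In that case each $\kappa_a$, being continuous, has constant sign. Let $\kappa>0$ be the least value taken by any of the positive ones, and let $R$ be the diameter of $E^f$. The cube $[0,1]^{n\times m}$, used in the Wasserstein model of [1], is nondegenerate with $\kappa=1$. For a $\theta$-thick set, define the *relative thickness*
$$\rho=\min\{1,\kappa\theta/R\},$$
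with $\rho=1$ if $R=0$. For a matrix $u$, write $|u|_{x,x'}=\max_a|u(x,a)-u(x',a)|$.

The next lemma bounds the strong value at one strategy by the weak value at another.

**Lemma 1.** *Let $E^f$ be convex and nondegenerate. Let $\mu,\delta,d$ be as in Definition 1, and let $\gamma>0$ satisfy $3\gamma R\le\kappa d$. Then, for all $x,x'$,*
$$g^+(x')\le\mathbb E_\mu h^-(x,u)+|u_l|_{x,x'}+\mu\{u:|u|_{x,x'}>\gamma\}+\delta.\tag{1}$$
*If $\mathcal D$ is $\theta$-thick, (1) holds for every $\mu\in\mathcal D$ and $\gamma>0$, with $\delta=3\gamma/\rho$.*

*Proof.* Let $a(u)$ be the first best response attaining $h^-(x,u)$. This is a Borel function. Every action $a$ in its range has $\kappa_a(x)\ge0$, and hence $\kappa_a(x')\ge\kappa$. Choose $w_a\in E^f$ attaining $\kappa_a(x')$, and put
$$\pi(u)=(1-\lambda)u+\lambda w_{a(u)},\qquad\lambda=\frac{3\gamma}{3\gamma+\kappa}.$$
This is a $d$-shift, because $E^f$ is convex and $\lambda R\le d$.

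Suppose $|u|_{x,x'}\le\gamma$. At $x'$, action $a(u)$ trails any other action by at most $2\gamma$ under $u$. Under $\pi(u)$, it therefore leads by at least $\lambda\kappa-2\gamma(1-\lambda)>0$. It is the unique best response, so
$$h^+(x',\pi(u))=u_l(x',a(u))\le h^-(x,u)+|u_l|_{x,x'}.$$
For the remaining types, use $h^+\le1$. Integrate with respect to $\mu$, and replace $\pi_\#\mu$ by a member of $\mathcal D$ at a cost of at most $\delta$. For the last statement, take $d=3\gamma\theta/\rho$. ∎

**Theorem 1.** *Let $E^f$ be convex and nondegenerate, and let $\mathcal D$ be thick. Then $g^\tau$ is the same function $g$ for all tie-breaking rules $\tau$, and $g$ attains its maximum. Thus an equilibrium exists under every rule, with the same leader strategy. If $\mathcal D$ is $\theta$-thick, then also*
$$|g(x)-g(x')|\le\frac2\rho\|x-x'\|_1.$$

*Proof.* Taking $x'=x$ in (1) gives $g^+(x)\le\mathbb E_\mu h^-(x,u)+\delta$ for every $\mu\in\mathcal D$ and $\delta>0$. Hence $g^+\le g^-$, and all the functions $g^\tau$ coincide. The maximum of $g^+$ is attained by [1, Theorem 1].

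For $x\ne x'$, take $\gamma=\|x-x'\|_1/2$. Every matrix with entries in $[0,1]$ has $|u|_{x,x'}\le\gamma$. So (1) gives $g(x')-g(x)\le\gamma+3\gamma/\rho\le4\gamma/\rho$. ∎

For convex sets of types, nondegeneracy cannot be weakened.

**Theorem 2.** *Let $E^f$ be compact and convex. The following are equivalent.*

1. *$E^f$ is nondegenerate.*
2. *For every $u_l$ and every thick $\mathcal D$, some strategy is optimal under all tie-breaking rules.*
3. *For every $u_l$ and every Wasserstein ball of positive radius, some strategy maximizes both $g^+$ and $g^-$.*

*Proof.* Theorem 1 and Proposition 1 give $1\Rightarrow2\Rightarrow3$.

Suppose $E^f$ is degenerate. Take a ball of radius greater than $R$, which contains all distributions on $E^f$. The sets $X_a=\{x:\kappa_a(x)\ge0\}$ are closed, and
$$g^-(x)=\min\{u_l(x,a):x\in X_a\}.$$
Call $a$ *full* if $X_a=\Delta^l$, and *partial* if $X_a$ is neither empty nor $\Delta^l$. We choose $u_l$ in three cases.

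*Case 1: no action is partial.* Some full action $a$ has $Z=\{x:\kappa_a(x)=0\}\ne\emptyset$. Choose a vertex $e_i$ with $Z\ne\{e_i\}$. Set $u_l(x,a)=x_i/3$, and $u_l(x,a')=1-x_i/3$ for $a'\ne a$.

Then $g^-(x)=x_i/3$ is maximized only at $e_i$. At $z\in Z\setminus\{e_i\}$, every type has a best response other than $a$. Hence $g^+(z)>2/3\ge g^+(e_i)$.

*Case 2: some partial action $a$ has a vertex $e_i$ in $X_a$.* Set $u_l(x,a)=0$, and $u_l(x,a')=(1+x_i)/2$ for $a'\ne a$. Then $g^-$ vanishes on $X_a$ and equals $(1+x_i)/2$ on its nonempty, relatively open complement. Every point of the complement is improved by a small step toward $e_i$. So $g^-$ has no maximizer.

*Case 3: partial actions exist, and Case 2 fails.* Take an inclusion-minimal face $F$ of $\Delta^l$ that meets $X_a$ for some partial $a$. Let $I$ index its vertices, so $|I|\ge2$. Choose a type $u$ for which $a$ is a best response somewhere on $F$, and consider the nonempty polyhedron
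$$P=\{x\in\operatorname{aff}F:\ u(x,a)\ge u(x,a')\text{ for all full }a'\}.$$
By minimality, all best responses on the relative boundary of $F$ are full. Thus $P$ misses that boundary. Since $P$ is convex and meets $F$, it lies inside $F$ and is bounded. A nonempty bounded polyhedron in dimension $|I|-1\ge1$ needs at least $|I|$ inequalities. There is therefore a surjection $\iota$ from the full actions onto $I$.

The closed set $X_a\cap F$ is nonempty and lies in the relative interior of $F$. By connectedness, it contains a limit $z$ of points of $F\setminus X_a$. Put $c=\min_{i\in I}z_i>0$. Set $u_l(x,a)=0$, set $u_l(x,a')=c\,x_{\iota(a')}/z_{\iota(a')}$ for full $a'$, and give all other actions utility 1.

Then $g^-=0$ on $X_a$, and $g^-(x)=c\min_{i\in I}x_i/z_i$ elsewhere. The latter expression is at most $c$, with equality only at $z\in X_a$. So $g^-$ has supremum $c$ and does not attain it. ∎

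A small enlargement costs little compared with what the leader could guarantee without favorable tie-breaking. A related phenomenon for persuasion appears in [7].

**Proposition 2.** *Let $E^f$ be convex and nondegenerate, and let $\mathcal D$ be weakly closed. Let $g_\theta$ be the leader's objective for the $\theta$-enlargement of $\mathcal D$. Then $\max_xg_\theta(x)\to\sup_xg^-(x)$ as $\theta\downarrow0$.*

*Proof.* Theorem 1 gives $g_\theta\le g^-$. Fix $x$, and choose $\mu_\theta$ in the enlargement with $\mathbb E_{\mu_\theta}h^-(x,u)\le g_\theta(x)+\theta$. Along any sequence $\theta\downarrow0$, a subsequence converges weakly to a member of $\mathcal D$. Since $h^-(x,\cdot)$ is bounded and lower semicontinuous, $\liminf_{\theta\downarrow0}g_\theta(x)\ge g^-(x)$. ∎

## 3 An Algorithm for General Ambiguity Sets

Fix $\varepsilon\in(0,1)$. Let $h_\varepsilon(x,u)$ be the largest value of $u_l(x,a)$ over actions that are within $\varepsilon$ of optimal for type $u$. We seek a strategy with
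$$\inf_{\mu\in\mathcal D}\mathbb E_\mu\varphi(x,u)\ge\mathrm{OPT}-\varepsilon\tag{2}$$
in two settings.

- **Task A (approximate DRSSE).** $E^f$ and $\mathcal D$ are arbitrary, $\varphi=h_\varepsilon$, and we put $\rho=1$.
- **Task B (exact responses, every rule).** $E^f$ is convex and nondegenerate, $\mathcal D$ has relative thickness at least a given $\rho\in(0,1]$, and $\varphi=h^-$.

Task A may have no sparse solution. Give the follower a good action and a bad action, worth 1 and 0 to the leader. For each $S\subseteq[n]$, take a type that receives $|S|/n$ from the good action and $\sum_{i\in S}x_i$ from the bad one. Let $\mathcal D$ consist of the point masses on these types. The uniform strategy shows that $\mathrm{OPT}=1$. Taking $S$ to be the support of $x$ shows that (2) forces $|S|\ge(1-\varepsilon)n$.

We access $\mathcal D$ through a *worst-case oracle*. Given $x$, it provides a distribution $\mu_x\in\mathcal D$ from which we can sample, and its value
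$$v(x)=\mathbb E_{\mu_x}\varphi(x,u)\le\inf_{\mu\in\mathcal D}\mathbb E_\mu\varphi(x,u)+\varepsilon/4.$$

> **Algorithm 1.** Put $\gamma=\varepsilon\rho/12$, $\alpha=\gamma/2$ and $T=\lceil8\ln n/\gamma^2\rceil$. Perform $\lceil2(16m/\varepsilon)^T\rceil$ independent runs. Each starts from the uniform strategy $x$ and repeats the following $T$ times.
>
> 1. Call the oracle at $x$, and sample $u\sim\mu_x$.
> 2. Choose $y$ uniformly from the $4m$ columns of $u$, $1-u$, $u_l$ and $1-u_l$.
> 3. Round the entries of $y$ down to multiples of $\alpha$.
> 4. Replace each $x_i$ by $x_i(1+\alpha y_i)/(1+\alpha\langle y,x\rangle)$.
>
> Output a queried strategy with the largest $v(x)$.

**Theorem 3.** *Each of Tasks A and B has a solution of the form $x_i\propto\prod_j(1+\alpha y^j_i)$, with $O(\ln n/(\varepsilon\rho)^2)$ rounded columns $y^j$ as above. Algorithm 1 finds one with probability at least $2/3$, using*
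$$\exp\left(O\left(\frac{\ln n\,\ln(m/\varepsilon)}{\varepsilon^2\rho^2}\right)\right)$$
*oracle calls.*

*Proof.* Fix $x^*$ with $g^+(x^*)\ge\mathrm{OPT}-\varepsilon/6$. Call a query $x$ *matched* if
$$|u_l|_{x,x^*}\le\gamma\quad\text{and}\quad\mu_x\{u:|u|_{x,x^*}>\gamma\}\le\varepsilon/4.$$

We first show that one matched query suffices. In Task B, Lemma 1 gives
$$g^+(x^*)\le v(x)+\gamma+\varepsilon/4+3\gamma/\rho\le v(x)+7\varepsilon/12.$$
In Task A, whenever $|u|_{x,x^*}\le\gamma$, a best response to $x^*$ is within $2\gamma\le\varepsilon$ of optimal at $x$. For these types $h_\varepsilon(x,u)\ge h^+(x^*,u)-\gamma$, and so $g^+(x^*)\le v(x)+\gamma+\varepsilon/4$. In both tasks, $v(x)\ge\mathrm{OPT}-3\varepsilon/4$. The output has at least this value of $v$, and hence satisfies (2).

If $x$ is not matched, then with probability at least $p=\varepsilon/(16m)$ the chosen column has $\langle y,x^*-x\rangle>\gamma$. After rounding, $\langle y,x^*-x\rangle>\alpha$. The update then reduces the relative entropy $\mathrm{KL}(x^*\|x)$ by
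$$\sum_ix_i^*\ln(1+\alpha y_i)-\ln(1+\alpha\langle y,x\rangle)\ge\alpha\langle y,x^*-x\rangle-\frac{\alpha^2}2>\frac{\gamma^2}8.$$

Call an iteration *lucky* if its query is matched or this reduction occurs. Given the past, each iteration is lucky with probability at least $p$. The relative entropy is nonnegative and initially at most $\ln n$, so $T$ consecutive reductions are impossible. Each run therefore makes a matched query with probability at least $p^T$. All runs fail with probability at most $e^{-2}$. ∎

Theorem 3 contains the existence theorem of [1], which its proof does not use. Take solutions $x_\varepsilon$ of Task A converging to some $x$ along a sequence $\varepsilon\to0$. An action outside $BR(x,u)$ is eventually not $\varepsilon$-optimal at $x_\varepsilon$, so $\limsup h_\varepsilon(x_\varepsilon,u)\le h^+(x,u)$. The reverse Fatou lemma, applied as in [1], gives $\mathbb E_\mu h^+(x,u)\ge\mathrm{OPT}$ for every $\mu\in\mathcal D$.

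## 4 Algorithms for Wasserstein and Moment Ambiguity Sets

We now implement the oracle for Task B, using standard finite reductions of worst-case expectations [8, 18]. Let $E^f$ be a nondegenerate polytope given by inequalities. Assume that all data are rational and that the norm is the entrywise $\ell_1$, $\ell_2$ or $\ell_\infty$ norm.

**Proposition 3.** *Task B has a randomized algorithm with running time*
$$L^{O(1)}\,n^{O(\ln(m/\varepsilon)/(\varepsilon\rho)^2)},$$
*where $L$ is the input length, in each of the following cases.*

1. *$\mathcal D$ is a $W_t$-ball of radius $\theta$ around $\nu=\sum_{j=1}^k\nu_j\delta_{\hat u_j}$, and $t$ is a fixed integer.*
2. *$\mathcal D$ is a moment set as in Proposition 1, $\mathcal F$ is a finite list of linear or convex quadratic functions, and a type $u_0$ with $f(u_0)\le-\theta$ for all $f\in\mathcal F$ is given.*

*Proof.* Because columns are rounded, queries have bit length polynomial in $L$ and $T$. It suffices to answer a query $x$ in polynomial time. Let $P_a=\{u\in E^f:a\in BR(x,u)\}$, and ignore actions for which this polytope is empty. The convex minimizations below are over rational polytopes. The ellipsoid method solves them to the stated additive accuracy in polynomial time [17].

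*Wasserstein balls.* Compute $w_{ja}\in P_a$ and rationals $c_{ja}$ with
$$\|w_{ja}-\hat u_j\|^t\le c_{ja}\le\operatorname{dist}(\hat u_j,P_a)^t+\varepsilon\theta^t/4.$$
Take $w_{ja}=\hat u_j$ and $c_{ja}=0$ when $\hat u_j\in P_a$. Solve the linear program
$$\min_{p\ge0}\Big\{\sum_{j,a}p_{ja}u_l(x,a):\ \sum_ap_{ja}=\nu_j\ \forall j,\quad\sum_{j,a}p_{ja}c_{ja}\le\theta^t\Big\}.$$
The distribution $\mu_x=\sum p_{ja}\delta_{w_{ja}}$ belongs to $\mathcal D$, and $v(x)$ is at most the value of the program.

Conversely, couple any $\mu\in\mathcal D$ optimally with $\nu$, and label each type drawn from $\mu$ by its weak response. This gives a vector $p$ with objective $\mathbb E_\mu h^-(x,u)$ and cost at most $(1+\varepsilon/4)\theta^t$. Mixing in a zero-cost assignment with weight $\varepsilon/4$ makes it feasible. Hence $v(x)\le g^-(x)+\varepsilon/4$.

*Moment sets.* Let $p$ range over distributions on actions, and let $w_a\in p_aP_a$. Define the convex function
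$$\Phi(p,w)=\max\Big\{0,\ \max_{f\in\mathcal F}\sum_{a:p_a>0}p_af(w_a/p_a)\Big\}.$$
Minimize $\sum_ap_au_l(x,a)+\Phi/\theta$ to within $\varepsilon/4$. For $\mu\in\mathcal D$, conditioning on the weak response and taking means gives a point with $\Phi=0$, by Jensen's inequality. So the minimum is at most $g^-(x)$.

At the computed point, mix $\sum_ap_a\delta_{w_a/p_a}$ with $\delta_{u_0}$, giving the latter weight $\Phi/(\Phi+\theta)$. The mixture lies in $\mathcal D$, and its value is at most the computed objective. ∎

For a Wasserstein ball on the cube with $\theta\le1$, we have $\rho=\theta/t$ in the maximum norm and $\rho=\theta/(t\sqrt{nm})$ in the Frobenius norm. At fixed $\rho$, the scheme is quasi-polynomial. It is a polynomial-time approximation scheme if $m$ is also fixed.

## 5 Lower Bounds

Throughout this section $E^f$ is the cube, with the maximum norm unless stated otherwise. Put
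$$\Lambda=\frac{\ln n\,\ln m}{\varepsilon^2\rho^2}.$$
For $m\ge1/\varepsilon$, Algorithm 1 makes $e^{O(\Lambda)}$ calls.

We use one standard estimate. Let $Z=\sum_i\sigma_iz_i$, where the $\sigma_i$ are four-wise independent uniform signs, and let $\zeta=\|z\|_2$. Expansion and the Paley–Zygmund inequality give
$$\mathbb EZ^2=\zeta^2,\qquad\mathbb EZ^4\le3\zeta^4,\qquad\Pr[|Z|\ge\zeta/2]\ge3/16.\tag{3}$$

### 5.1 Oracle calls

Assume $\varepsilon\le10^{-3}$ and $\min\{n,m\}\ge\Lambda^2$. Set
$$q=\Big\lfloor\frac1{768\varepsilon\rho}\Big\rfloor,\qquad r=\Big\lfloor\frac{\ln(m-1)}{2\ln22}\Big\rfloor,\qquad s=2rq^2.$$
Then $q,r\ge1$, $s\ln n=\Omega(\Lambda)$ and $s\le\Lambda/2$. Choose $s$ disjoint blocks of leader actions, each of size $B=\lfloor n/s\rfloor\ge\sqrt n\ge256$. A *transversal* $\omega$ contains one action from each block. Let $x_\omega$ be uniform on $\omega$.

**Lemma 2.** *There is an absolute constant $c>0$ with the following property. For every $x\in\Delta^l$ there are $\sigma^1,\dots,\sigma^{m-1}\in\{\pm1\}^n$ such that*
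$$\max_j\langle\sigma^j,x_\omega-x\rangle\ge\frac1{8q}$$
*for all but a fraction $2e^{-c\Lambda}$ of transversals.*

*Proof.* Fewer than $2s$ actions have $x_i>1/(2s)$. The fraction of transversals containing at least $s/2$ of them is at most $4^sB^{-s/2}\le n^{-s/8}$.

For any other transversal, $x_\omega-x$ has at least $rq^2$ coordinates that are at least $1/(2s)$. Form $r$ disjoint groups of $q^2$ such coordinates, and draw $\sigma$ uniformly. By (3) and symmetry, each group contributes at least $q/(4s)$ to $\langle\sigma,x_\omega-x\rangle$ with probability at least $3/32>1/11$. The remaining coordinates contribute a nonnegative amount with probability at least $1/2$. By independence, the total is at least $rq/(4s)=1/(8q)$ with probability at least $22^{-r}\ge(m-1)^{-1/2}$.

Thus $m-1$ independent draws all fail with probability at most $e^{-\sqrt{m-1}}$. Averaging over transversals gives a choice of signs that fails on a fraction at most $n^{-s/8}+e^{-\sqrt{m-1}}\le2e^{-c\Lambda}$. ∎

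**Theorem 4.** *Let $\varepsilon\le10^{-3}$ and $\min\{n,m\}\ge\Lambda^2$. Any randomized algorithm that solves Task A with probability $2/3$, for every ambiguity set and every valid oracle, makes at least $e^{c\Lambda}/3-1$ calls in the worst case. The same holds for Task B on unions of $W_t$-balls of radius $\theta\le1/16$, with $\rho=\theta/t$.*

*Proof.* Follower action 0 gives the leader utility 0, and actions $1,\dots,m-1$ give utility 1. Define
$$\operatorname{lead}(x,u)=\max_{j\ge1}u(x,j)-u(x,0).$$
Put $\eta=1/(128q)\ge6\varepsilon\rho$. Let $\beta=-\eta$ in Task A and $\beta=2\theta$ in Task B, and set
$$U_\omega=\{u:\operatorname{lead}(x_\omega,u)\ge\beta+\eta\}.$$

In Task A, let $\mathcal D_\omega$ consist of the point masses on $U_\omega$. Then $\mathrm{OPT}=1$.

In Task B, let $\mathcal D_\omega$ be the $\theta$-enlargement of those point masses. A type for which 0 is a best response to $x_\omega$ is at distance at least $\theta+\eta/2$ from $U_\omega$. By Markov's inequality, each member of $\mathcal D_\omega$ gives such types probability at most
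$$(1+\eta/(2\theta))^{-t}\le(1+3\varepsilon)^{-1}.$$
Hence $\mathrm{OPT}\ge3\varepsilon/(1+3\varepsilon)>\varepsilon$.

For each $x$, use the signs from Lemma 2 to define a type $u_x$ by
$$u_x(x',0)=\tfrac12,\qquad u_x(x',j)=\tfrac12+\beta+\tfrac1{16}\langle\sigma^j,x'-x\rangle.$$
Its entries lie in $[\frac14,\frac34]$, and $\operatorname{lead}(x,u_x)=\beta$. Moreover, $u_x\in U_\omega$ for all but a fraction $2e^{-c\Lambda}$ of transversals.

Define the *standard answer* at $x$ as follows. In Task A it is the point mass on $u_x$. In Task B, first raise column 0 of $u_x$ by $\theta$ and lower the other columns by $\theta$, and then take the point mass. In both tasks its value at $x$ is 0. If $u_x\in U_\omega$, the standard answer is valid for $\mathcal D_\omega$, and $x$ violates (2). Let the oracle give the standard answer whenever $u_x\in U_\omega$.

Consider an algorithm making at most $Q$ calls, and fix its random choices. Against standard answers, its queries and output form a list of at most $Q+1$ strategies that does not depend on $\omega$. For uniformly random $\omega$, all of them satisfy $u_x\in U_\omega$ with probability at least $1-2(Q+1)e^{-c\Lambda}$. On this event the actual run is the same, and its output is wrong. Therefore $2(Q+1)e^{-c\Lambda}\ge2/3$. ∎

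### 5.2 An explicitly given nominal distribution

The same exponent is needed for a single, explicitly given Wasserstein ball. Randomized Gap-ETH [19, 20] asserts the following for some $\beta'>0$. No randomized $O(2^{\beta'N})$-time algorithm distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $\beta'N$ clauses.

Max-3SAT L-reduces to Max-Cut on graphs of maximum degree three [21, 22]. The reduction has linear size, since a maximum cut contains at least half the edges. Thus Gap-ETH gives a rational $\beta\in(0,1)$ for which the following problem has no randomized $O(2^{\beta N})$-time algorithm:

> $(\ast)$ Given an $N$-vertex graph $G$ of maximum degree three, find a cut of size at least $\operatorname{MC}(G)-\beta N$, where $\operatorname{MC}(G)$ is the size of a maximum cut.

For sufficiently small $\beta$, problem $(\ast)$ is also NP-hard [22]. Write $\operatorname{reg}(x,u,a)=\max_{a'}u(x,a')-u(x,a)$. The next lemma is proved in Appendix A.

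**Lemma 3.** *For every $\xi\in(0,1)$ there are integers $M,C\ge2$ with the following property. Let $b,r,q$ be positive integers, and let $G$ be a graph of maximum degree three on $N'=brq^2$ vertices. In time $\operatorname{poly}(2^b,2^r,q)$, one can construct a game with $n=rq^22^b$, $m=2^{\Theta(r)}$ and a finitely supported type distribution $\nu_0$. There is a function $f(x,u)\in[0,1]$, with mean $F(x)=\mathbb E_{\nu_0}f(x,u)$, such that:*

1. *$12MN'(\max_xF(x)-\frac12)\ge\operatorname{MC}(G)-6\xi N'$.*
2. *From any $x$, one can compute in polynomial time a cut of size at least $12MN'(F(x)-\frac12)$.*
3. *For all $x$, $a$ and $u\in\operatorname{supp}\nu_0$, we have $\max_{a'}u(x,a')\ge\frac12$ and*
$$|u_l(x,a)-f(x,u)|\le\xi/M+Cq\operatorname{reg}(x,u,a).$$

Fix $\xi=\beta/108$. Pad an instance of $(\ast)$ with isolated vertices to reach $N'\le2N$ vertices. By parts 1 and 2, we solve $(\ast)$ once we find $x$ with
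$$F(x)\ge\max F-4\xi/M.\tag{4}$$

**Theorem 5.** *Assume randomized Gap-ETH. There are constants $c,\varepsilon_0>0$ such that the following holds for all fixed positive rationals $\varepsilon\le\varepsilon_0$ and $\theta\le1/8$. No randomized algorithm solves Task B, for $W_1$-balls of radius $\theta$ around finitely supported distributions, in time*
$$L^{O(1)}\exp\left(c\,\frac{\ln n\,\ln m}{\varepsilon^2\theta^2}\right).$$

*Proof.* Put $\varepsilon_0=\xi/(MC)$, $\lambda=M\varepsilon/\xi\le1/C$ and $q=\lfloor1/(8C\lambda\theta)\rfloor\ge1$. Apply Lemma 3 with $b=\lceil\sqrt N\rceil$ and $r=\lceil N/(bq^2)\rceil$. For large $N$, we have $N\le N'\le2N$.

Multiply the leader's utility by $\lambda$. Add two follower actions $\top$ and $\bot$, worth 1 and 0 to the leader and 0 to every existing type. Add a type $u_0$ that receives $8\theta$ from $\top$ and 0 from every other action. The nominal distribution is $\nu=\frac12\nu_0+\frac12\delta_{u_0}$. We claim that the resulting objective satisfies
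$$\Big|g(x)-\frac14-\frac\lambda2F(x)\Big|\le\frac{\lambda\xi}{2M}.\tag{5}$$

For the upper bound, move mass $1/4$ from $u_0$ to the constant matrix $4\theta$. This costs $\theta$, and the moved mass plays $\bot$ under the weak rule. Part 3 of Lemma 3 gives
$$g(x)=g^-(x)\le\tfrac14+\tfrac\lambda2(F(x)+\xi/M).$$

For the lower bound, put $f'(x,u_0)=1$, and $f'(x,u)=\lambda(f(x,u)-\xi/M)$ on the old types. The new leader utility $u_l'$ satisfies
$$u_l'(x,a)\ge f'(x,u)-\frac{\operatorname{reg}(x,u,a)}{8\theta}$$
for all actions and all nominal types. For $u_0$ this is immediate. For an old type and an old action, it follows from part 3 and $\lambda Cq\le1/(8\theta)$. For an old type and a new action, the regret is at least $1/2$, so the right side is at most $\lambda-1/2\le0$.

A best response of any type $u'$ has regret at most $2\|u-u'\|_\infty$ under $u$. Integrating over a coupling of cost at most $\theta$ gives $g(x)\ge\mathbb E_\nu f'-1/4$. This proves (5).

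By (5), an $\varepsilon$-optimal strategy has $F(x)\ge\max F-2\xi/M-2\varepsilon/\lambda$, which is (4). The instance has size $2^{O(\sqrt N)}$. For large $N$, we have $\ln n\le2b$, $\ln m=O(r)$ and $(\varepsilon\theta)^{-2}=O(q^2)$, with constants independent of $\varepsilon$ and $\theta$. Hence $\Lambda\le C_1N$ for an absolute constant $C_1$. For small enough $c$, the stated running time would solve $(\ast)$ in time $O(2^{\beta N})$. ∎

The same construction shows why the radius must be measured relative to the diameter.

**Proposition 4.** *There is a constant $\varepsilon>0$ such that Task B is NP-hard for $W_t$-balls in the Frobenius norm around finitely supported distributions, for every fixed $t\ge1$ and fixed rational radius $\theta>0$.*

*Proof.* Apply Lemma 3 with $b=r=1$ and $q=\lceil\sqrt N\rceil$. Replace each leader action by $Q=\lceil(2Cq\theta M/\xi)^2\rceil$ copies, and center the ball at $\nu_0$. Every strategy has $g(x)\le F(x)+\xi/M$.

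If $x$ spreads its mass evenly over copies, then $\|x\|_2\le Q^{-1/2}$. A best response of $u'$ then has regret at most $2\|u-u'\|_F/\sqrt Q$ under $u$. Since $W_1\le W_t$, part 3 gives $g(x)\ge F(x)-2\xi/M$ for such $x$. With $\varepsilon=\xi/M$, every $\varepsilon$-optimal strategy therefore satisfies (4). ∎

## 6 Conclusion

For thick ambiguity sets, an optimal commitment exists however the follower breaks ties, and nondegeneracy is the exact condition on a convex set of types. For arbitrary ambiguity sets, existence has a constructive form whose oracle complexity is $e^{\Theta(\Lambda)}$ in the range of Theorem 4.

Two quantitative questions remain. When $m$ is much smaller than $1/\varepsilon$, we do not know whether the factor $\ln(1/\varepsilon)$ in the exponent is needed. Our matching lower bounds also use the maximum norm, and the best exponent for other norms is open.

## References

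[1] S. M. Ananthanarayanan and C. Kroer. Computing the optimal distributionally-robust strategy to commit to. arXiv:2209.07647, 2022.

[2] V. Conitzer and T. Sandholm. Computing the optimal strategy to commit to. *EC*, 2006.

[3] C. Kroer, G. Farina and T. Sandholm. Robust Stackelberg equilibria in extensive-form games and extension to limited lookahead. *AAAI*, 2018.

[4] B. von Stengel and S. Zamir. Leadership games with convex strategy sets. *Games and Economic Behavior*, 2010.

[5] J. Gan, M. Han, J. Wu and H. Xu. Robust Stackelberg equilibria. arXiv:2304.14990, 2023.

[6] A. Sinha. Stackelberg games with convex risk measures. arXiv:2611.28974, 2026.

[7] R. Gradwohl, F. Hu and R. Smorodinsky. Robustness of persuasion to receiver preferences. arXiv:2605.28265, 2026.

[8] R. Gao and A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Mathematics of Operations Research*, 2023.

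[9] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 1994.

[10] R. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. *EC*, 2003.

[11] Y. Cheng, H. Y. Cheung, S. Dughmi, E. Emamjomeh-Zadeh, L. Han and S.-H. Teng. Mixture selection, mechanism design, and signaling. *FOCS*, 2015.

[12] M. Castiglioni, A. Celli and N. Gatti. Public Bayesian persuasion: being almost optimal and almost persuasive. arXiv:2002.05156, 2020.

[13] S. Aaronson. Limitations of quantum advice and one-way communication. *Theory of Computing*, 2005.

[14] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[15] S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.

[16] M. Braverman, Y. K. Ko and O. Weinstein. Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the exponential time hypothesis. *SODA*, 2015.

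[17] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] D. Kuhn, S. Shafiee and W. Wiesemann. Distributionally robust optimization. arXiv:2411.02549, 2024.

[19] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[20] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

[21] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 1991.

[22] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 2000.

[23] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.

## A Proof of Lemma 3

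As in earlier quasi-polynomial lower bounds [12, 15, 16], an action encodes an assignment to a block of variables. Sinha [6] uses a continuous form of Max-Cut to prove hardness in a different Stackelberg model. In our game, a quadratic scoring rule makes the follower report random signed sums, whose variances measure the cut.

Choose integers $K\ge2$ with $3/K^2\le\xi$, $M=11K^2$ and $J\ge M/\xi$. Put $C=4K^2J$.

**Leader actions.** Partition the vertices into $s=rq^2$ blocks of size $b$. An action is a block together with a $\pm1$ assignment to its vertices. For a strategy $x$, let $p_B$ be the probability of block $B$. For $v\in B$, let $w_v\in[-1,1]$ be the mean sign of $v$ conditional on $B$, with $w_v=0$ if $p_B=0$. Both $p_B$ and $z_v=p_Bw_v$ are linear in $x$.

**Types.** Each edge shares a block with at most $6b-2$ other edges. Greedily color the edges with $6b$ colors so that edges of one color touch disjoint sets of blocks. Each color has at most $s$ edges. Split it into $r$ possibly empty groups of at most $q^2$ edges, and orient all edges arbitrarily.

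Take a four-wise independent sample space of uniform signs $\sigma\in\{\pm1\}^{2q^2}$, of size $\operatorname{poly}(q)$ [23]. A type is specified by a color and a sample $\sigma$, and $\nu_0$ chooses these independently and uniformly. Within each group $\Gamma$, number the edges, and separately number the blocks they touch. This assigns signs $\sigma_e$ and $\sigma_B$. Define
$$Y_\Gamma=\frac sq\sum_{e=vv'\in\Gamma}\sigma_e\frac{z_v-z_{v'}}2,\qquad Z_\Gamma=\frac1q\sum_{B\text{ touched by }\Gamma}\sigma_B(sp_B-1).$$
Let $X(x,u)\in\mathbb R^{2r}$ list these quantities for the groups of the type's color. It is affine in $x$. At a pure strategy, $\sum_\Gamma|Y_\Gamma|\le s/q$ and $\sum_\Gamma|Z_\Gamma|\le2s/q$. Hence $\|X\|_1\le3rq$ everywhere.

**Utilities.** The follower's actions are the vectors $a\in[-K,K]^{2r}$ whose coordinates are multiples of $1/J$. Set
$$u(x,a)=\frac12+\frac{2\langle a,X\rangle-\|a\|_2^2}{16K^2rq}.$$
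The numerator has absolute value at most $6Krq+2rK^2\le8K^2rq$. So utilities lie in $[0,1]$, and $a=0$ yields $1/2$.

For any $a\in\mathbb R^{2r}$, with coordinates $a_{\Gamma,1},a_{\Gamma,2}$ corresponding to $Y_\Gamma,Z_\Gamma$, define
$$\ell(a)=\frac12+\frac1{2Mr}\sum_\Gamma\Big[\min\{a_{\Gamma,1}^2,K^2\}-M\min\{|a_{\Gamma,2}|,1\}\Big]\in[0,1].$$
Set $u_l(x,a)=\ell(a)$ and $f(x,u)=\ell(X(x,u))$.

**Part 3.** Let $\bar X$ be the projection of $X$ onto $[-K,K]^{2r}$, so that $\ell(\bar X)=\ell(X)$. Every action satisfies
$$\|a-X\|_2^2\ge\|a-\bar X\|_2^2+\|\bar X-X\|_2^2.$$
The action $a^*$ nearest to $X$ satisfies $\|a^*-X\|_2^2\le2r/(4J^2)+\|\bar X-X\|_2^2$. The difference of these two squared distances is $16K^2rq\operatorname{reg}(x,u,a)$. Therefore
$$A:=\frac{\|a-\bar X\|_2^2}{2r}\le8K^2q\operatorname{reg}(x,u,a)+\frac1{4J^2}.$$
Since $\ell$ is $1/(2r)$-Lipschitz in the $\ell_1$ norm,
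$$|\ell(a)-\ell(\bar X)|\le\sqrt A\le\frac1{2J}+\frac{JA}2\le\frac\xi M+Cq\operatorname{reg}(x,u,a).$$

**Part 2.** For each of the $6br$ groups, put
$$V_\Gamma=\mathbb E_\sigma\big[\min\{Y_\Gamma^2,K^2\}-M\min\{|Z_\Gamma|,1\}\big].$$
By the definitions,
$$12MN'\big(F(x)-\tfrac12\big)=q^2\sum_\Gamma V_\Gamma.\tag{A.1}$$
Fix a group. Let $\zeta^2=\mathbb EZ_\Gamma^2$ and
$$Y^0=\frac1q\sum_{e=vv'\in\Gamma}\sigma_e\frac{w_v-w_{v'}}2.$$
The coefficient of $\sigma_e$ in $Y_\Gamma-Y^0$ has absolute value at most $\max_B|sp_B-1|/q$, where $B$ ranges over the blocks touched by $e$. Different edges of $\Gamma$ touch disjoint sets of blocks, so $\mathbb E(Y_\Gamma-Y^0)^2\le\zeta^2$.

The function $\min\{y^2,K^2\}$ is $2K$-Lipschitz and takes values in $[0,K^2]$. Since $K\ge2$,
$$\mathbb E\min\{Y_\Gamma^2,K^2\}\le\mathbb E(Y^0)^2+K^2\min\{\zeta,1\}.$$
By (3),
$$M\,\mathbb E\min\{|Z_\Gamma|,1\}\ge\frac{3M}{32}\min\{\zeta,1\}\ge K^2\min\{\zeta,1\}.$$
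Thus $V_\Gamma\le\mathbb E(Y^0)^2$, and (A.1) is at most $\sum_{vv'\in E(G)}(w_v-w_{v'})^2/4$. This expression is convex in $w$. Rounding one coordinate at a time to the better of $\pm1$ never decreases it, and produces the required cut.

**Part 1.** Let $x$ choose a uniform block and assign its vertices according to a maximum cut. Then $Z_\Gamma=0$, and $q^2\mathbb EY_\Gamma^2$ is the number of cut edges in $\Gamma$. In particular $\mathbb EY_\Gamma^2\le1$, so (3) gives
$$V_\Gamma\ge\mathbb EY_\Gamma^2-\mathbb EY_\Gamma^4/K^2\ge\mathbb EY_\Gamma^2-\xi.$$
Summing over the $6br$ groups shows that (A.1) is at least $\operatorname{MC}(G)-6\xi N'$. ∎
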